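# Quantifying the Limits of Stepwise Search for Synonymous Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on discrete classifiers often replace one token at a time and discard every candidate that violates a similarity constraint. We ask how loose the constraints must be, in the worst case, for such a search to reach an adversarial example when one exists at distance zero from the input. We use the two constraints of Kuleshov et al. (2021): one on the mean $d$-dimensional token embedding, and one on the log-probability under a language model. Suppose that inputs have length $n$, the embedding tolerance is $n^{-1/2}$, $2\log^* n\le d\le n^{1/20}$, and the language model is a fixed-order Markov model with bounded probability ratios. We prove that the required log-probability tolerance is $\Theta(d\log n)$ when a linear number of substitutions is allowed, and $\Theta(d)$ when their number is unlimited. The lower bounds hold for every objective and beam size, already against Naive Bayes with a bigram language model. The upper bounds are existence results.

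## 1 Introduction

Classifiers of text and biological sequences can be fooled by exchanging tokens for their synonyms. Kuleshov et al. (2021) give a domain-agnostic definition of such examples and find them by beam search. Their search makes one substitution per iteration and keeps only the candidates that remain close to the input. For text, closeness means that both the mean word embedding and the language-model log-probability change little. They report that beam search outperforms a prioritized greedy search, and they leave stronger search methods to future work.

The goal of this paper is to determine how far a search of this form can be improved. The definition of an adversarial example constrains only the final sequence, whereas the search constrains every intermediate one. A valid example may therefore be out of reach even for an attacker who knows it in advance.

Specifically, we study the tolerance that a path of single substitutions requires. A language model can penalize every boundary between edited and unedited text, which favors editing a few contiguous stretches. The embedding constraint requires the edits to cancel, which may force them to be scattered. We quantify this conflict.

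**Contributions.** (1) For embedding tolerance $\varepsilon$ with $1/n\le\varepsilon\le\varepsilon_0$, and for $2\log^*(1/\varepsilon)\le d\le\varepsilon^{-1/10}$, we construct inputs on which every successful attack with $O(n)$ steps changes the log-probability by $\Omega(d\log(1/\varepsilon))$ along the way. The attack may undo its edits, and the bound extends to a trade-off with the number of steps. (2) For Markov language models of fixed order and bounded probability ratios, we give an editing order that matches this bound in the regime stated in the abstract. (3) For the same models, we show that unlimited re-editing reduces the required tolerance to $O(d)$, independently of $n$. This is also optimal in that regime.

## 2 Background

We write $\lg=\log_2$ and $[n]=\{1,\dots,n\}$. Let $\tau_0=1$ and $\tau_{s+1}=2^{\tau_s}$. The iterated logarithm $\log^* x$ is the least $s$ with $\tau_s\ge x$.

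**Inputs.** An input is a token sequence $x=(x_1,\dots,x_n)$. Each position $i$ has a finite list of admissible tokens that includes $x_i$, and we consider only sequences drawn from these lists. A sequence is *adversarial* if the classifier labels it differently from $x$.

**Similarity constraints.** Each token $w$ has an embedding $\varphi(w)\in\mathbb R^d$ with $\|\varphi(w)\|_2\le1$, and $P$ is a language model. Following Kuleshov et al. (2021), the semantic and syntactic distances from $x$ to $z$ are

$$
\operatorname{sem}(z)=\Big\|\frac1n\sum_{i=1}^n\big(\varphi(z_i)-\varphi(x_i)\big)\Big\|_2,
\qquad
\operatorname{syn}(z)=|\log P(z)-\log P(x)|.
$$

Their experiments use a trigram model. We make the following assumption throughout.

**Assumption 1.** $P$ is a $k$-gram model, and any two of its conditional token probabilities are within a factor $e^B$ of each other, where $B>0$.

An *instance* consists of the input, the lists, the embeddings, the language model and the classifier.

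## 3 Stepwise Attacks

**Definition.** A *path with $T$ steps* is a list $x=z^0,z^1,\dots,z^T$ in which consecutive sequences differ in at most one position. It is *feasible* for tolerances $(\gamma_1,\gamma_2)$ if $\operatorname{sem}(z^t)\le\gamma_1$ and $\operatorname{syn}(z^t)\le\gamma_2$ for all $t$. A path may edit the same position many times.

After $T$ iterations of Algorithm 1 of Kuleshov et al., every sequence in the beam is the end of a feasible path with $T$ steps. A lower bound for paths therefore applies to every beam size and objective. It also applies to every other rule for selecting among feasible single substitutions, whatever its computational cost.

## 4 Understanding the Limits of Stepwise Search

We first give the ideas and then state the results. Complete proofs are in Appendix A.

### 4.1 Intuition

Call a boundary between an edited and an unedited position a *seam*. A bigram model can charge one nat per seam, so we want embeddings that force many seams.

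Consider the word $a^pb^pa^pb^p\cdots$, where editing an $a$ adds $1$ to an embedding coordinate and editing a $b$ subtracts $1$. The semantic constraint ties the number of edited $b$'s to the number of edited $a$'s. As the latter grows, it is often far from a multiple of $p$. At those moments some run of $b$'s is partly edited, so it contains a seam.

One coordinate can enforce many such ties if their weights decrease and their periods increase geometrically. To obtain $d\log n$ ties, the periods must grow by only a constant factor on average. The difficulty is that each seam lets the attacker displace a count by a whole period. Many seams together can thus defeat the ties at several larger scales.

We address this by arranging the ties in a tree, so that a tie can be displaced only by seams inside the blocks of its parent. Ties near the root are exposed to many seams and need widely separated periods, but there are few of them.

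### 4.2 Unreachable Adversarial Examples Exist

Our main result makes this intuition precise.

**Proposition 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Suppose that*

$$
1/n\le\varepsilon\le\varepsilon_0,\qquad 2\log^*(1/\varepsilon)\le d\le\varepsilon^{-1/10},\qquad 1\le\lambda\le\infty .
$$

*Then there is an instance of length $n$ and dimension $d$, with two admissible tokens per position, a Naive Bayes classifier, $k=2$ and $B=1$, such that:*

*(a) Some adversarial sequence $x'$ has $\operatorname{sem}(x')=\operatorname{syn}(x')=0$.*

*(b) Every path with at most $\lambda n$ steps that keeps $\operatorname{sem}\le\varepsilon$ and ends at any adversarial sequence contains a sequence $z$ with*

$$
\operatorname{syn}(z)\ \ge\ c\,d\left(1+\frac{\lg(1/\varepsilon)}{\lg(2\lambda)}\right).
$$

*For $\lambda=\infty$ the fraction is read as zero.*

This is also a lower bound on the number of iterations. Given $0<\gamma_2\le cd\lg(1/\varepsilon)$, choose $\lambda$ so that $\lg(2\lambda)=cd\lg(1/\varepsilon)/\gamma_2$. On the resulting instance, no stepwise attack with tolerances $(\varepsilon,\gamma_2)$ succeeds within $\frac n2\,\varepsilon^{-cd/\gamma_2}$ iterations.

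### 4.3 Editing Each Token Once

Next, we show that a well-chosen order of substitutions always keeps the excess tolerance small.

**Proposition 2.** *Let $0<\varepsilon\le1$ and $K=(d+2)\lceil\lg(4/\varepsilon)\rceil+2\lceil\lg n\rceil$, and suppose that $\varepsilon n\ge8K+4$. Under Assumption 1, every sequence $x'$ can be reached by a path that edits each position at most once and satisfies*

$$
\operatorname{sem}\le\operatorname{sem}(x')+\varepsilon,\qquad
\operatorname{syn}\le\operatorname{syn}(x')+kB(3K+2).
$$

### 4.4 Editing Tokens Repeatedly

If the attacker may take many more steps, the logarithmic factor disappears.

**Proposition 3.** *Under Assumption 1, every sequence $x'$ can be reached by a path with at most $(n+1)^{12(d+3)}$ steps that satisfies*

$$
\operatorname{sem}\le\operatorname{sem}(x')+\frac{24(d+3)}{n},\qquad
\operatorname{syn}\le\operatorname{syn}(x')+12kB(d+3).
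$$

Taking $\varepsilon=n^{-1/2}$ and combining the three propositions gives matching bounds.

**Corollary 4.** *Fix $k\ge2$, $B\ge1$ and $1\le\lambda<\infty$. Let $n$ be large, $\gamma_1=n^{-1/2}$ and $2\log^*n\le d\le n^{1/20}$. Consider the instances that satisfy Assumption 1 and have an adversarial sequence with $\operatorname{sem}=\operatorname{syn}=0$. Let $\Gamma(T)$ be the least $\gamma_2$ for which each of them has a feasible path with at most $T$ steps to an adversarial sequence. Then*

$$
\Gamma(\lambda n)=\Theta(d\log n),\qquad \Gamma(\infty)=\Theta(d).
$$

## 5 Previous Work and Discussion

**Search for adversarial text.** Lei et al. (2019) prove that optimizing a discrete attack is NP-hard in general, and they analyze greedy search through submodularity. Yoo et al. (2020) benchmark search methods that edit each word at most once. Morris et al. (2020) find that stricter constraints sharply reduce attack success. Our obstruction is the absence of a short feasible path, so it requires no complexity assumption. We know of no earlier bounds on the tolerance that such paths need under these two constraints.

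**Rearranging vectors and brackets.** The semantic constraint alone is governed by the Steinitz lemma: vectors of norm at most one that sum to zero can be ordered so that all partial sums have norm at most $d$ (Grinberg and Sevastyanov, 1980). A recent preprint obtains $O(\sqrt d)$ in the Euclidean norm (OpenAI, 2026). These orders do not control seams.

The closest earlier work is the re-pairing game of Chistikov and Vyalyi (2020). There, a bracket word is erased in opposite pairs while the erased set must consist of few intervals. They prove an upper bound of $O(\log n)$ intervals and a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. Their game is one-dimensional, exactly balanced and irreversible. Proposition 1 gives the optimal joint dependence on dimension and length, and it allows both polynomially large imbalance and undoing. It requires a slowly growing dimension and makes no claim about their game.

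**Fair division.** Our upper bounds build on known topological ideas. Ho (2018) and Gebhardt et al. (2020) use necklace splitting to decompose zero-sum words recursively, and Proposition 2 is a direct adaptation of that approach. The proof of Proposition 3 takes the halving and complementing argument of Stromquist and Woodall (1985) and applies it to entire paths. It uses an elementary case of the parametrized Borsuk–Ulam theorem (see Schick et al., 2011). The result can be viewed as a vector-valued relative of the mountain-climbing theorem (Whittaker, 1966).

**Limitations.** Our hard instances are synthetic and the constants are large, so they do not predict success rates on natural text. The upper bounds assume a known target and do not supply efficient algorithms. We have not determined $\Gamma(T)$ for all intermediate $T$. Methods that change many positions between constraint checks, such as genetic crossover, are outside our model.

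## 6 Conclusion

In the regime of Corollary 4, checking similarity after every substitution has a worst-case cost of $\Theta(d\log n)$ nats for attacks of linear length, and $\Theta(d)$ nats for attacks of unlimited length. Wider beams and better objectives cannot remove this cost. To avoid it, a search must pass through infeasible sequences or change several tokens at once.

## References

- D. Chistikov and M. Vyalyi. Re-pairing brackets. *LICS*, 2020. arXiv:1904.08402.
- K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
- K. Gebhardt, F. Meunier and S. Salvati. $O_n$ is an $n$-MCFL. arXiv:2012.12100, 2020.
- V. S. Grinberg and S. V. Sevastyanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 1980.
- M.-C. Ho. The word problem of $\mathbb Z^n$ is a multiple context-free language. *Groups Complexity Cryptology*, 2018.
- C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 1965.
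- V. Kuleshov, E. Nikishin, S. Thakoor, T. Lau and S. Ermon. Quantifying and understanding adversarial examples in discrete input spaces. arXiv:2112.06276, 2021.
- Q. Lei, L. Wu, P.-Y. Chen, A. G. Dimakis, I. S. Dhillon and M. Witbrock. Discrete adversarial attacks and submodular optimization with applications to text classification. *MLSys*, 2019. arXiv:1812.00151.
- J. X. Morris, E. Lifland, J. Lanchantin, Y. Ji and Y. Qi. Reevaluating adversarial examples in natural language. arXiv:2004.14174, 2020.
- OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.
- T. Schick, R. S. Simon, S. Spież and H. Toruńczyk. A parametrized version of the Borsuk–Ulam theorem. *Bulletin of the LMS*, 2011.
- W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 1985.
- J. V. Whittaker. A mountain-climbing problem. *Canadian Journal of Mathematics*, 1966.
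- J. Y. Yoo, J. X. Morris, E. Lifland and Y. Qi. Searching for a search method: Benchmarking search algorithms for generating NLP adversarial examples. arXiv:2009.06368, 2020.

## Appendix A: Theoretical Analysis

### A.1 Model

Fix a target $x'$. For $X\subseteq[n]$, let $x^X$ agree with $x'$ on $X$ and with $x$ elsewhere. A *seam* of $X$ is a pair of adjacent positions of which exactly one lies in $X$. Let $\beta(X)$ be the number of seams.

Write $\log P(z)=\sum_i g_i(z)$, where $g_i(z)$ is the conditional log-probability of $z_i$, and put

$$
a_i=\varphi(x'_i)-\varphi(x_i),\qquad b_i=g_i(x')-g_i(x).
$$

Then $\|a_i\|_2\le2$, $|b_i|\le B$ and $\operatorname{sem}(x^X)=\frac1n\|\sum_{i\in X}a_i\|_2$.

**Lemma 1.** $\operatorname{syn}(x^X)\le\big|\sum_{i\in X}b_i\big|+(k-1)B\,\beta(X)$.

*Proof.* The term $g_i$ depends on a window of at most $k$ positions ending at $i$. If this window contains no seam, then $g_i(x^X)$ equals $g_i(x')$ when $i\in X$ and $g_i(x)$ when $i\notin X$. Otherwise it differs from that value by at most $B$. Each seam lies in at most $k-1$ windows. ∎

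### A.2 Unreachable Adversarial Examples

#### A.2.1 Setup

**Tiles.** Let $m\ge2$ and $J\ge1$ be powers of two. Take a grid with $m$ columns and rows $0,\dots,J-1$, numbered upwards. It has $A=mJ$ cells. Define

$$
m_s=\min(2^s,m),\qquad J_s=\min(2^s\tau_s,J),\qquad A_s=m_sJ_s,
$$

and let $h$ be the least $s$ with $A_s=A$. Then $h\le\max(\lg m,\log^*J)$. Moreover $A_{s+1}\ge2A_s$ for $s<h$, so $h\le A$.

For $0\le s\le h$, partition the grid into aligned rectangles with $m_s$ columns and $J_s$ rows. These are the *level-$s$ tiles*. All side lengths are powers of two, so the tiles form a tree under inclusion. Its leaves are the cells, and its root $o$ is the whole grid. The number of tiles is $V<2A$. We write $\pi(v)$ for the parent of $v$.

For $s<h$, a *strip* is the set of all level-$s$ tiles that occupy the same columns. The total number of strips is

$$
\sum_{s<h}m/m_s\le2m+\log^*J. \tag{1}
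$$

Let $\operatorname{rk}(v)$ be the number of tiles below $v$ in its strip.

**Weights and periods.** Fix integers $\rho_s\ge2$ and an even integer $p_0\ge2$. A tile $v$ at level $s<h$ has weight $w_v=\rho_s^{-\operatorname{rk}(v)}$. Row $j$ has period

$$
p(j)=p_0\prod_{s<h}\rho_s^{\,2\lfloor j/J_s\rfloor}.
$$

The period $p_v$ of a tile is the period of its top row. Since $p(j)$ divides $p(j+1)$, each $p_v$ divides $p_{\pi(v)}$. We write $p_{\max}$ for the period of the root.

**The word.** We use tiles as letters and define a block $W_v$ for each tile. Start with $p_v$ copies of the letter $v$. For each child $u$, insert $W_u$ after every $p_u$-th copy, taking the children in a fixed order when insertions coincide.

By induction, $W_v$ contains exactly $p_v$ copies of each letter in the subtree of $v$, and no other letters. For a cell $\ell$, the block $W_\ell$ is a run of $p_\ell$ copies of $\ell$. Our word consists of $R$ copies of $W_o$, followed by copies of a padding letter.

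For a set $X$ of positions, let $N_v(X)$ count the positions in $X$ that carry the letter $v$. For $v\ne o$, put

$$
D_v(X)=N_{\pi(v)}(X)-N_v(X).
$$

**The vectors.** Give each strip its own coordinate, and let $\mathbf e_v$ be the unit vector of the strip containing $v$. Assign to the letter $v$ the vector

$$
\alpha_v=\sum_{u:\,\pi(u)=v}w_u\mathbf e_u-w_v\mathbf e_v,
$$

omitting the last term for the root. The padding letter has vector zero. All these vectors have norm at most $2A$.

Let $\alpha(X)$ be the sum of the vectors at the positions in $X$. Its coordinate for a given strip is

$$
\sum_{v\text{ in the strip}}w_vD_v(X). \tag{2}
$$

In particular, the whole word has sum zero.

#### A.2.2 Forcing Seams

Let $\beta_v(X)$ count the seams whose two positions lie in the same copy of $W_v$. Blocks at the same level are disjoint, so these counts sum to at most $\beta(X)$ over any one level.

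**Lemma 2.** *For $v\neq o$ and every $X$, we have $|D_v(X)|\le p_v\,\beta_{\pi(v)}(X)$.*

*Proof.* The letters $v$ and $\pi(v)$ occur only in copies of $W_{\pi(v)}$. If we ignore all other letters, each copy consists of repetitions of $p_v$ letters $\pi(v)$ followed by $p_v$ letters $v$. Hence $D_v\in[0,p_v]$ on every prefix of the word, and $D_v=0$ unless the prefix ends strictly inside such a copy. The indicator of $X$ is a signed sum of indicators of prefixes: one ending at each seam, and possibly the whole word. ∎

The next lemma is the core of the argument. Put

$$
\theta=\sum_{s:\,J_s<J}\frac{A_{s+1}}{\rho_s-1}.
$$

**Lemma 3.** *Let $\emptyset=X_0,X_1,\dots,X_T$ be sets of positions such that consecutive sets differ in at most one element and $\|\alpha(X_t)\|_\infty\le\Delta$ for all $t$. Suppose that $N_o(X_T)\ge M$, where $M$ is a positive multiple of $p_{\max}$. If*

$$
p_0\ge128h\Delta,\qquad\theta\le1/64,\qquad\theta T\le AM/64,
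$$

*then some $X_t$ has at least $A/3$ seams.*

*Proof.* We write the count of each cell as the count of the root plus a drift and a noise term. We show that the drifts move slowly on average, and that most noise terms are small unless there are already many seams.

For $v\ne o$, let $y_v$ be the coordinate of $\alpha(X)$ for the strip of $v$. With sums taken inside this strip, define the following functions of $X$:

$$
\xi_v=\sum_{u\text{ above }v}\frac{w_u}{w_v}D_u,\qquad
\eta_v=\sum_{u\text{ below }v}\frac{w_u}{w_v}D_u-\frac{y_v}{w_v}.
$$

By (2), $D_v+\xi_v+\eta_v=0$. For a cell $\ell$, let $\Xi_\ell$ and $H_\ell$ be the sums of $\xi_v$ and $\eta_v$, respectively, over the $h$ non-root tiles that contain $\ell$. Telescoping along the tree gives

$$
N_\ell=N_o+\Xi_\ell+H_\ell. \tag{3}
$$

*Step 1: the drift.* Adding or removing one position changes $D_u$ for at most $A_{s+1}/A_s$ tiles $u$ of level $s$, each by one. The coefficients of a given $D_u$ in all the $\xi_v$ sum to at most $1/(\rho_s-1)$, and each level-$s$ tile contains $A_s$ cells. Levels with $J_s=J$ have one tile per strip and contribute nothing.

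One step therefore changes the $\Xi_\ell$ by at most $\theta$ in total absolute value. Writing $\operatorname{TV}$ for total variation along $X_0,\dots,X_T$, we get

$$
\sum_\ell\operatorname{TV}(\Xi_\ell)\le\theta T\le AM/64. \tag{4}
$$

*Step 2: the noise.* Fix one of the sets $X=X_t$. Let $\ell$ be a cell of a level-$s$ tile $v$, with $s<h$. The row $j$ of $\ell$ satisfies $\lfloor j/J_s\rfloor=\operatorname{rk}(v)$, so $w_vp_\ell\ge p_0$. If $u_i$ is the tile $i$ places below $v$, then $w_{u_i}/w_v=\rho_s^i$ and $p_{u_i}/p_\ell\le\rho_s^{-2i}$. Lemma 2 gives

$$
\frac{|\eta_v|}{p_\ell}\le\frac{\Delta}{p_0}+\sum_{i=1}^{\operatorname{rk}(v)}\rho_s^{-i}\,\beta_{\pi(u_i)}(X).
$$

We sum over cells and levels. Each level-$s$ tile has $A_s$ cells, and each level-$(s+1)$ tile has $A_{s+1}/A_s$ children. Hence

$$
\sum_\ell\frac{|H_\ell|}{p_\ell}\le\frac{Ah\Delta}{p_0}+\theta\beta(X)\le\frac A{128}+\frac{\beta(X)}{64}.
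$$

Call $\ell$ *noisy* if $|H_\ell|\ge p_\ell/8$. At most $A/16+\beta(X)/8$ cells are noisy.

*Step 3: choosing a time.* For $q=0,\dots,M-1$, let $X^{(q)}$ be the first set with $N_o=q$. These sets exist and occur in order, because $N_o$ starts at zero and changes by at most one per step. Call $\ell$ *exposed at $q$* if $q+\Xi_\ell(X^{(q)})$ is at distance at least $p_\ell/8$ from $p_\ell\mathbb Z$.

Fix $\ell$ and split $\{0,\dots,M-1\}$ into consecutive windows of length $p_\ell$. Call a window *calm* if, throughout it, $\Xi_\ell(X^{(q)})$ stays within $p_\ell/8$ of its initial value $\Xi^0$. Since $p_\ell$ is even, exactly half of the $q$ in a window satisfy

$$
(q+\Xi^0)\bmod p_\ell\in[p_\ell/4,\ 3p_\ell/4).
$$

In a calm window, $\ell$ is exposed at all these $q$.

The windows that are not calm have total length at most $8\operatorname{TV}(\Xi_\ell)$. By (4), they account for at most $AM/8$ pairs $(\ell,q)$. Thus at least $7AM/16$ pairs are exposed, and for some $q$ at least $7A/16$ cells are exposed.

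*Step 4: counting seams.* Let $X=X^{(q)}$ for this $q$. If $\ell$ is exposed and not noisy, then (3) shows that $N_\ell(X)$ is not a multiple of $p_\ell$. Some copy of $W_\ell$ therefore lies only partly in $X$ and contains a seam. Distinct cells give distinct seams, so

$$
\beta(X)\ge\frac{7A}{16}-\frac A{16}-\frac{\beta(X)}8 .
$$

Rearranging gives $\beta(X)\ge A/3$. ∎

#### A.2.3 Proof of Proposition 1

**Parameters.** Put $\Lambda=\lg(1/\varepsilon)$. For small $\varepsilon_0$, the hypotheses give $d\ge8$. Let $m$ and $J$ be the largest powers of two with

$$
m\le\frac d4,\qquad J\le1+\frac{\Lambda}{352\lg(2\lambda)} .
$$

Since $J\le1/\varepsilon$, (1) shows that $d$ coordinates suffice. Any unused coordinates are zero. Also,

$$
\frac d{16}\Big(1+\frac{\Lambda}{352\lg(2\lambda)}\Big)\le A\le\varepsilon^{-1/10}(1+\Lambda). \tag{5}
$$

For finite $\lambda$, take $\rho_s=\lceil\lambda\rceil\,2^{s+14}A_{s+1}+1$, so that $\theta\le2^{-13}/\lambda$. From $\lg A_{s+1}\le2(s+1)+\tau_s$ we get $\lg\rho_s\le\lg(2\lambda)+3s+17+\tau_s$. Levels with $J_s=J$ do not contribute to $p_{\max}$. Therefore

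$$
\lg\frac{p_{\max}}{p_0}\le2(J-1)\sum_{s\ge0}\frac{\lg(2\lambda)+3s+17+\tau_s}{2^s\tau_s}
\le88(J-1)\lg(2\lambda)\le\frac\Lambda4 .
$$

For $\lambda=\infty$ we have $J=1$, so $\theta=0$ and $p_{\max}=p_0$ for any choice of the $\rho_s$.

Set $\Delta=2An\varepsilon$ and $p_0=2\lceil64h\Delta\rceil$. Since $n\varepsilon\ge1$ and $h\le A$, we have $p_{\max}\le258A^2n\varepsilon^{3/4}$. By (5), $A^5\varepsilon^{3/4}\le(1+\Lambda)^5\varepsilon^{1/4}$, which tends to zero with $\varepsilon$. We may thus choose $\varepsilon_0$ so that

$$
n\ge10^4A^3p_{\max}. \tag{6}
$$

Let $R$ be the largest multiple of $20$ with $RVp_{\max}\le n$, and pad the word to length $n$. Each tile letter occurs $Q=Rp_{\max}$ times. Put $M=Q/20$, which is a multiple of $p_{\max}$. By (6), the padding has length less than $40Ap_{\max}\le n/100$. It follows that $Q\ge0.99n/(2A)$, and hence

$$
n\le41AM,\qquad hAp_{\max}\le Q/100. \tag{7}
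$$

**The instance.** Each letter has two tokens, one *plain* and one *marked*. These are the admissible tokens at every position carrying that letter. The input $x$ is entirely plain and $x'$ is entirely marked.

Plain tokens have embedding zero. The marked token of a letter has that letter's vector divided by $2A$. Thus $\operatorname{sem}(x^X)\le\varepsilon$ implies $\|\alpha(X)\|_\infty\le\Delta$.

The language model chooses its first token uniformly. It then chooses each letter uniformly and keeps the previous marking with probability $e/(1+e)$. This satisfies Assumption 1 with $k=2$ and $B=1$, and it gives $\operatorname{syn}(x^X)=\beta(X)$.

The classifier is Naive Bayes with equal priors and uniformly distributed letters. A token is marked with probability $1/3$ in class $0$ and $2/3$ in class $1$. Then $x'$ is adversarial, and every adversarial $x^X$ has $|X|\ge n/2$. Since $\alpha([n])=0$ and $\beta([n])=0$, part (a) holds.

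**The lower bound.** Consider a path as in (b), with marked sets $X_0,\dots,X_T$. Suppose that all these sets have fewer than $A/3$ seams. Lemma 2 and (7) give $N_v(X_T)\le N_o(X_T)+Q/100$ for every tile $v$. Including the padding, we obtain

$$
n/2\le|X_T|\le V N_o(X_T)+n/50.
$$

Since $n\ge VQ$, this implies $N_o(X_T)\ge M$.

For finite $\lambda$, (7) gives $\theta T\le2^{-13}n\le AM/64$. For $\lambda=\infty$ we have $\theta=0$. In both cases Lemma 3 applies and yields a contradiction. Some sequence on the path therefore has $\operatorname{syn}\ge A/3$, and (5) proves (b). ∎

### A.3 Editing Each Token Once

We use the theorem of Hobby and Rice (1965): for any $r$ integrable real functions on an interval, there is a $\pm1$-valued step function with at most $r$ jumps that is orthogonal to all of them. By first multiplying the functions by the indicator of a measurable set, we can use $r$ cuts to divide that set into two parts on which each function has equal integrals. We take all intervals to be closed on the left and open on the right.

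*Proof of Proposition 2.* Regard $a$ and $b$ as step functions on $[0,n)$, with values $a_i$ and $b_i$ on $[i-1,i)$. Divide $[0,n)$ recursively. In the first $\lceil\lg(4/\varepsilon)\rceil$ rounds, halve the integrals of $1$, $b$ and all coordinates of $a$. In the next $\lceil\lg n\rceil$ rounds, halve only the integrals of $1$ and $b$. This produces a binary tree whose leaves have measure at most one. At most $K$ cuts are made along any branch.

Let $U_t$ be the union of the first $t$ leaves. Unless $U_t=[0,n)$, it is the union of the left siblings along the branch to leaf $t+1$. Both $U_t$ and that leaf are therefore unions of intervals determined by the cuts on this one branch.

The set $U_t$ consists of whole nodes at depth $\lceil\lg(4/\varepsilon)\rceil$ and a part of at most one more, which has measure at most $\varepsilon n/4$. Since $\|a_i\|_2\le2$ and $b$ is halved in every round,

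$$
\Big\|\int_{U_t}a\Big\|_2\le n\operatorname{sem}(x')+\frac{\varepsilon n}2,\qquad
\Big|\int_{U_t}b\Big|\le\operatorname{syn}(x').
$$

Put $X_t=\{i:i-\frac12\in U_t\}$. These sets increase from $\emptyset$ to $[n]$, and each has at most $K$ seams. A leaf consists of at most $K+1$ intervals of length at most one, so $|X_{t+1}\setminus X_t|\le K+1$. Add these positions one at a time.

Every set $X$ visited in this way has at most $3K+2$ seams. The union of its unit intervals differs from $U_t$ in measure at most $2K+1$. Hence

$$
\operatorname{sem}(x^X)\le\operatorname{sem}(x')+\frac\varepsilon2+\frac{4K+2}n\le\operatorname{sem}(x')+\varepsilon .
$$

By Lemma 1,

$$
\operatorname{syn}(x^X)\le\operatorname{syn}(x')+B(2K+1)+(k-1)B(3K+2),
$$

which is at most the claimed bound. ∎

### A.4 Editing Tokens Repeatedly

We use the following form of the Borsuk–Ulam theorem (Deimling, 1985, §4). If $\Omega\subset\mathbb R^{r+1}$ is bounded, open, symmetric and contains $0$, then every continuous odd map $\partial\Omega\to\mathbb R^r$ has a zero.

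**Lemma 4.** *Let $T>0$, and let $F:[0,T]\times S^r\to\mathbb R^r$ be continuous and odd in its second argument. For every $\delta>0$, there is a finite chain of zeros of $F$ that starts at $t=0$, ends at $t=T$, and has consecutive points less than $\delta$ apart.*

*Proof.* Let $Z$ be the zero set, and let $Z_0$ consist of the zeros reachable from $t=0$ by chains with steps shorter than $\delta$. Both $Z_0$ and $Z\setminus Z_0$ are compact and invariant under $(t,y)\mapsto(t,-y)$. If the claim fails, then $Z_0\cup\{t=0\}$ and $(Z\setminus Z_0)\cup\{t=T\}$ are disjoint compact sets.

Identify $(t,y)$ with $(1+t)y\in\mathbb R^{r+1}$. Let $\Omega$ be the union of the open unit ball and a sufficiently small symmetric open neighborhood of the first compact set. Its boundary lies in the domain of $F$ and avoids $Z$. This contradicts the Borsuk–Ulam theorem. ∎

Let $\bar a$ and $\bar b$ be the means of the $a_i$ and the $b_i$, and put

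$$
\psi_i=\Big(\frac{a_i-\bar a}4,\ \frac{b_i-\bar b}{2B}\Big),\qquad\psi(X)=\sum_{i\in X}\psi_i .
$$

On products of $\mathbb R^d$ with copies of $\mathbb R$, we use the maximum of the Euclidean norms of the factors. Then $\|\psi_i\|\le1$ and $\psi([n])=0$.

Let $\operatorname{runs}(X)$ be the number of maximal intervals in $X$. The *cost* of $X$ is $\max(\|\psi(X)\|,\operatorname{runs}(X))$. Changing one element, or taking the complement, increases the cost by at most one. A *walk* is a sequence of sets from $\emptyset$ to $[n]$ in which consecutive sets differ in at most one element. Its cost is the largest cost of its sets.

**Lemma 5.** *Let $r=d+2$. If there is a walk of cost $E$, then there is a walk of cost at most $E/2+3r+3$.*

*Proof.* We split the sets of the given walk $X_0,\dots,X_T$ into two parts that vary gradually. We then follow one part forwards and the complement of the other part backwards.

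For integer $t$, define

$$
f_t(i)=\mathbf 1[i\in X_t]\cdot\big(\psi_i,\ \mathbf 1[i-1\notin X_t]\big)\in\mathbb R^r .
$$

Then $\|f_t(i)\|\le1$ and $\sum_if_t(i)=(\psi(X_t),\operatorname{runs}(X_t))$. Extend $f_t$ to real $t$ by linear interpolation. One step of the walk affects at most two positions, each by at most one in norm, so $\sum_i\|f_t(i)-f_{\lfloor t\rfloor}(i)\|\le2$.

For $y\in S^r$, cut $[0,n)$ into consecutive intervals of lengths $ny_0^2,\dots,ny_r^2$. Let $\sigma_y$ equal $\operatorname{sign}(y_j)$ on interval $j$. The map

$$
F(t,y)=\sum_if_t(i)\int_{i-1}^i\sigma_y
$$

is continuous and odd in $y$.

At a zero $(t,y)$ of $F$, put

$$
C_y=\{i:\sigma_y(i-\tfrac12)=1\},\qquad Y=X_{\lfloor t\rfloor}\cap C_y,\qquad Y'=X_{\lfloor t\rfloor}\setminus C_y .
$$

At most $r$ unit intervals are cut. The sums of $f_{\lfloor t\rfloor}$ over $Y$ and over $Y'$ therefore differ by at most $2r+2$ in norm. Their total has norm at most $E$, so each has norm at most $E/2+r+1$. A run of $Y$ or $Y'$ starts either where a run of $X_{\lfloor t\rfloor}$ starts or at one of the at most $r$ seams of $C_y$. Thus $Y$ and $Y'$ both have cost at most $E/2+2r+1$.

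Take a chain of zeros from Lemma 4. Choose $\delta<(2n)^{-1/2}$ so small that each cut moves by less than $1/4$ between consecutive points of the chain. A midpoint $i-\frac12$ at distance at least $1/4$ from all cuts lies in an interval $j$ of length at least $1/2$, so $|y_j|\ge(2n)^{-1/2}$. At the next point of the chain it lies in the same interval $j$, whose sign is unchanged.

Consecutive sets $C_y$ therefore differ in at most $r$ positions. Since $\lfloor t\rfloor$ changes by at most one, consecutive sets $Y$ differ in at most $r+1$ positions, and the same holds for $Y'$.

Fill in these differences one position at a time. We obtain two sequences of sets, each of cost at most $E/2+3r+2$. Both start at $\emptyset$, and they end at complementary sets $C$ and $[n]\setminus C$. The first leads from $\emptyset$ to $C$. The complements of the second, taken in reverse order, lead from $C$ to $[n]$. Together they form the required walk. ∎

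*Proof of Proposition 3.* Walks exist and their costs take finitely many values, so some walk has minimum cost $E$. Lemma 5 gives $E\le E/2+3r+3$, and hence $E\le6(d+3)$.

Every set $X$ on this walk has $\beta(X)\le2E$. Since $\|\bar a\|_2=\operatorname{sem}(x')$ and $n|\bar b|=\operatorname{syn}(x')$, the definition of $\psi$ and Lemma 1 give

$$
\operatorname{sem}(x^X)\le\operatorname{sem}(x')+\frac{4E}n,\qquad
\operatorname{syn}(x^X)\le\operatorname{syn}(x')+2BE+2(k-1)BE .
$$

These imply the claimed tolerances. Finally, remove all cycles from the walk. At most $(n+1)^{12(d+3)}$ sets have at most $6(d+3)$ runs, which bounds its length. ∎
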